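\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}

\title{The Exact Capacity of Sparse Factor Analysis\\ for Binary Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much pure noise the sparse factor analysis (SPARFA) model can fit.
The model explains graded responses through $K$ latent concepts and a learned graph that links each question to at most $s$ of them.
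Suppose that all grades are coin flips, each learner gives $\alpha K$ responses, and each question receives $(s\ln K)/\beta$ responses on average.
For every fixed $s\geq2$ we find an explicit function $R_s$ such that, as $K\to\infty$ with many more than $K^s$ questions, the smallest training error tends to zero if and only if $\beta\geq R_s(\alpha)$.
The impossibility statement allows arbitrary real loadings and question difficulties.
The matching fit uses only $0/1$ loadings and no difficulties, so the model's non-negativity constraint does not reduce its capacity.
As $s$ grows, $R_s(\alpha)$ tends to $\ln2-H(1/\alpha)$ for $\alpha\geq2$, where $H$ is the binary entropy.
The result extends Cover's capacity theorem to 1-bit dictionary learning, where both factors are fitted.
\end{abstract}

\section{Introduction}

A factor model fitted to a gradebook always returns factors.
It lists concepts, attaches questions to them, and reports what each learner knows, whether or not the grades contain such structure.
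Before a close fit is taken as evidence, one should know whether random grades would have been fitted equally well.

\subsection{The Risk of Fitting Noise}

For a linear classifier, \citet{cover} settled this question: $K$ weights can fit about $2K$ random labels on points in general position, and no more.
We ask it for the SPARFA model of \citet{sparfa}.
That model predicts the response of learner $j$ to question $i$ from the $(i,j)$ entry of $\bW\bC+\bmu\mathbf{1}^T$.
Here $\bC$ holds the learners' knowledge of $K$ concepts, $\bmu$ holds the question difficulties, and $\bW$ is a sparse, non-negative matrix whose support is the question--concept graph.
Preventing over-fitting is among the stated purposes of the constraints on $\bW$.

The model has two ways to absorb noise.
Each learner has $K$ real parameters, and each question has a discrete choice among $\binom Ks$ sets of concepts.
The second freedom is easy to overlook in a parameter count, but it matters when most of the gradebook is missing.
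In the opening example of \citet{sparfa}, a learner gives about 11 responses, a question receives about 19, and $K=5$.

\subsection{The Capacity of SPARFA}

We find the exact trade-off between the two freedoms.
If the graph is drawn at random, one learner's $m=\alpha K$ coin flips can be fitted with probability $e^{-mR_s(\alpha)+o(m)}$, for a function $R_s$ that we compute.
The choice of graph carries $\beta$ nats per response.
We prove that all of this information can be used, although every question is shared by many learners with unrelated grades.
We also prove that the real values of the loadings and difficulties add nothing at this scale.
The threshold is therefore $\beta=R_s(\alpha)$.

Section~\ref{sec:model} describes the model and Section~\ref{sec:curve} states the main theorem.
Sections~\ref{sec:count} and~\ref{sec:fit} explain its two halves.
We evaluate the curve in Section~\ref{sec:examples}, review related work in Section~\ref{sec:rw}, and conclude in Section~\ref{sec:concl}.
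Three appendices contain the proofs.

\section{Statistical Model for Random Gradebooks}\label{sec:model}

\subsection{Model for Responses Without Structure}

There are $N$ learners and $Q$ questions.
Learner $j$ gives $m$ responses $(i_{jt},y_{jt})$, $t\in[m]=\{1,\dots,m\}$, each consisting of a question and a grade.
All $M=Nm$ responses are independent and uniform on $[Q]\times\{-1,1\}$.
A question thus receives $n=M/Q$ responses on average.

Let $\bW\in\R^{Q\times K}$ have rows $\bw_i^T$, let $\bC\in\R^{K\times N}$ have columns $\bc_j$, and let $\bmu\in\R^Q$.
Under both the probit and the logit link, the more likely grade is the sign of $\bw_i^T\bc_j+\mu_i$.
The \emph{training error} is
\[
\frac1M\,\#\bigl\{(j,t):\ y_{jt}\,(\bw_{i_{jt}}^T\bc_j+\mu_{i_{jt}})\leq0\bigr\}.
\]
Let $\err_{\R}$ be its minimum over all real $\bW,\bC,\bmu$ with at most $s$ non-zero entries in each row of $\bW$.
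Let $\err_{01}$ be its minimum when, in addition, $\bW$ has entries in $\{0,1\}$ and $\bmu=\mathbf0$.
The minimum over the SPARFA class, in which $\bW\geq0$, lies between these two numbers.

\subsection{The Scaling Regime}

We fix $s\geq2$ and let $K\to\infty$ under the following assumptions.
\begin{itemize}
\item[(S1)] \emph{Responses per learner}: $m/K\to\alpha\in(0,\infty)$.
\item[(S2)] \emph{Responses per question}: $(s\ln K)/n\to\beta\in[0,\infty)$. In particular, $n\to\infty$.
\item[(S3)] \emph{Many questions}: $Q/K^s\to\infty$.
\end{itemize}
Assumption (S3) is needed only to construct a fit.
We write $H(x)=-x\ln x-(1-x)\ln(1-x)$, and ``w.h.p.'' means with probability tending to one.

\section{The Capacity Curve}\label{sec:curve}

\subsection{Main Result}

Let $\xi\in[0,s)$ be the largest root of $(s-\xi)(e^\xi-1)=s\xi$, and put $\kappa=1-\xi/s$.
For $s=2$ we have $\xi=0$ and $\kappa=1$.
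For $v\in[0,1)$ define
\begin{equation}\label{eq:functions}
\phi(v)=1-(1-v)e^{-\xi},\qquad u(v)=v\,\phi(v)^{s-1},\qquad G(v)=-\ln(1-v)-\kappa v,
\end{equation}
and set
\begin{equation}\label{eq:R}
R_s(\alpha)=\max_{0\leq v<1}\Bigl\{-\ln\Bigl(1-\frac{u(v)}2\Bigr)-\frac{G(v)}\alpha\Bigr\}.
\end{equation}

\begin{thm}[Capacity of SPARFA]\label{thm:main}
Fix $s\geq2$ and assume (S1) and (S2).
\begin{itemize}
\item[(a)] Suppose that $\beta<R_s(\alpha)$. For every $\varepsilon\in(0,1/2)$ with $H(\varepsilon)<R_s(\alpha)-\beta$, there is $c>0$ such that $\Prob(\err_{\R}\leq\varepsilon)\leq e^{-cM}$ for all large $K$.
\item[(b)] Suppose that $\beta\geq R_s(\alpha)$ and that (S3) holds. Then $\err_{01}\to0$ in probability.
\end{itemize}
\end{thm}

\subsection{Consequences and Special Cases}

\paragraph{Non-negativity does not lower the capacity.}
Every class between the two in Section~\ref{sec:model} has the same threshold.
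Non-negative loadings make the factors interpretable, but at leading order they give no protection against fitting noise.

\paragraph{Closed forms.}
For $s=2$, we have $R_2(\alpha)=0$ if $\alpha\leq1$, and otherwise
\begin{equation}\label{eq:R2}
R_2(\alpha)=-\ln\Bigl(1-\frac{v^2}2\Bigr)+\frac{v+\ln(1-v)}\alpha,\qquad v=\alpha-\sqrt{\alpha^2-2\alpha+2}.
\end{equation}
For $s\geq3$ we have $\xi>s-1$ (Appendix~\ref{app:single}).
Hence $\kappa\to0$ and $\phi^{s-1}\to1$ uniformly as $s\to\infty$, and \eqref{eq:R} gives
\begin{equation}\label{eq:Rinf}
\lim_{s\to\infty}R_s(\alpha)=\ln2-H\bigl(\min\{1/\alpha,1/2\}\bigr).
\end{equation}

\paragraph{The two endpoints.}
We have $R_s(\alpha)=0$ exactly when $\alpha\leq2c_s$, where $c_2=1/2$ and $c_s=\xi/(s(1-e^{-\xi})^{s-1})$ for $s\geq3$.
These $c_s$ are the thresholds of cuckoo hashing and XORSAT \citep{cuckoo,ps}.
This endpoint is what classical region counting \citep{zaslavsky} predicts for a random graph fixed in advance.
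At the other end, $R_s(\alpha)\to\ln2$ as $\alpha\to\infty$, and the graph must store every grade.
Our contribution is the curve between the endpoints, where both factors adapt to the data.

\paragraph{The two freedoms reinforce each other.}
If the two endpoint capacities simply added, the threshold would be $\beta=(1-2c_s/\alpha)\ln2$.
By \eqref{eq:R}, $R_s$ is convex in $1/\alpha$, so it lies below this chord.
For $s=2$, formula \eqref{eq:R2} gives $R_2(\alpha)\sim(\alpha-1)^3/6$ as $\alpha\downarrow1$.
A small budget $\beta$ therefore raises the capacity per learner from $K$ to about $(1+(6\beta)^{1/3})K$.

\section{Impossibility: Counting Gradebooks}\label{sec:count}

\subsection{Sign Patterns for a Fixed Graph}

Once the graph is fixed, each score is affine in the learner parameters and affine in the question parameters.
Standard bounds on sign patterns lose a constant factor per learner parameter, which would shift the threshold.
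The next result confines the loss to the question parameters, of which there are only $O(M/n)=o(M)$.

\begin{thm}[Sign patterns of bi-affine functions]\label{thm:signs}
Let $f_1,\dots,f_M$ be real polynomials in $(\bx,\bc)\in\R^q\times\R^p$, each affine in $\bx$ and affine in $\bc$.
Let $\mathcal I$ be the family of sets $E\subseteq[M]$ for which the gradients $\nabla_{\bc}f_e$, $e\in E$, are linearly independent for some $\bx$.
Then the number of sign vectors in $\{-1,1\}^M$ attained by $(f_1,\dots,f_M)$ is at most
\[
|\mathcal I|\cdot2^q\binom{p+M+q}{q}\sum_{k\leq q}\binom Mk .
\]
\end{thm}

\subsection{The Exponent for a Single Learner}

Call a list of sets \emph{matchable} if it has a system of distinct representatives.
The supports of linearly independent vectors are matchable.
Let $p_t$ be the probability that $t$ independent uniform $s$-subsets of $[K]$ are matchable.

For a tuple $b\in[K]^s$, put $\bw(b)=\be_{b_1}+\dots+\be_{b_s}$, where the $\be_k$ are the standard basis vectors.
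Let $\pi$ be the uniform law on $[K]^s\times\{-1,1\}$.
A \emph{record} $x=((b^1,y_1),\dots,(b^m,y_m))$ is \emph{consistent} if some $\bc\in\R^K$ satisfies $y_t\bw(b^t)^T\bc>0$ for all $t$.
Define
\begin{equation}\label{eq:F}
F(x)=\mathbf1\{x\text{ is consistent}\}\;e^{-|y_1+\dots+y_m|},\qquad Z=\E_{\pi^m}F.
\end{equation}

\begin{thm}[Single-learner exponent]\label{thm:single}
Under (S1),
\[
e^{-mR_s(\alpha)-o(m)}\ \leq\ Z\ \leq\ \pi^m(\text{consistent})\ \leq\ 2^{-m}\sum_t\binom mtp_t\ \leq\ e^{-mR_s(\alpha)+o(m)}.
\]
\end{thm}

Theorem~\ref{thm:main}(a) follows from these two results and a union bound over graphs; see Appendix~\ref{app:count}.

The penalty on $|\sum_ty_t|$ in \eqref{eq:F} is there because of non-negativity.
When $\bW\geq0$, a learner who answers everything correctly is always consistent.
The count of consistent records could therefore be dominated by unbalanced grades, which coin flips do not produce.
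The lower bound on $Z$ rules this out.

\section{Achievability: Choosing the Graph}\label{sec:fit}

When $\beta>R_s(\alpha)$, the expected number of graphs that fit the data is large.
We must show that this expectation does not come from rare gradebooks with very many fits.
To do so, we plant a graph $a$, draw data that it fits, and count the other graphs $a'$ that also fit.

We associate with each $a'$ an overlap $r\in[0,1]$.
Roughly, $r$ is the fraction of the edges of $a$ that can be read off from $a'$ after a bounded number of guesses per question.
This definition accounts for relabeled concepts and partially shared supports.
With $S=Qs\ln K$, there are at most $e^{(1-r)S+o(M)}$ graphs of overlap $r$.

On the other side, the influence of a learner's earlier responses on the next one is a random function of the tuple $b$, and its law is invariant under relabeling the concepts.
Coarse information about a concept thus averages out.
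By an entropy inequality, exact knowledge of a fraction $r$ of the concepts in $b$ supplies at most a fraction $r$ of the information that the learner needs.
On a typical event, a graph of overlap $r$ then fits with probability at most $e^{-(1-r)MR_s(\alpha)+o(M)}$.
Both exponents are linear in $1-r$, so no intermediate overlap dominates.
Appendix~\ref{app:fit} gives the full proof.

\section{Numerical Examples}\label{sec:examples}

Table~\ref{tbl:values} evaluates \eqref{eq:R2} and \eqref{eq:Rinf}.
At $s=2$ and $\alpha=2$, noise can be fitted with over eight times as many responses per question as the additive estimate allows.

\begin{table}[ht]
\centering
\caption{Smallest graph budget $\beta$, in nats per response, at which noise can be fitted.}\label{tbl:values}
\vspace{0.2cm}
\begin{tabular}{lccccc}
\toprule
$\alpha$ & 1 & 2 & 3 & 4 & 10\\
\midrule
$R_2(\alpha)$ & 0 & 0.040 & 0.118 & 0.187 & 0.396\\
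$\lim_{s\to\infty}R_s(\alpha)$ & 0 & 0 & 0.057 & 0.131 & 0.368\\
Additive estimate for $s=2$ & 0 & 0.347 & 0.462 & 0.520 & 0.624\\
\bottomrule
\end{tabular}
\end{table}

The Earth science dataset of \citet{sparfa} has $Q=80$ and $K=5$, with $13.5\%$ of the entries observed.
Taking $s=2$ gives $\alpha\approx2.16$ and $\beta\approx0.17$, while $R_2(2.16)\approx0.053$.
These dimensions fall on the noise-fitting side of the curve.
The comparison is only indicative, since $K$ and $Q$ are small and the questions were not assigned at random.
It also concerns training error, not prediction on held-out responses.

\section{Related Work on Capacity and Sparse Factorization}\label{sec:rw}

The closest earlier results are the bounds on sign patterns of low-rank matrices in \citet{afr} and \citet{saj}, which rest on real algebraic counting such as that of \citet{warren}.
In our setting, Warren's bound and a union bound over graphs exclude a fit when $\beta<\ln2-\alpha^{-1}\ln(8e\alpha)$, for $\alpha\geq1$.
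This says nothing for $\alpha\leq7$.
In contrast, Theorem~\ref{thm:main} is sharp for all $\alpha$.
Theorem~\ref{thm:signs} follows Warren's strategy of counting critical points, with a B\'ezout bound that treats the two groups of variables separately.

Estimation from incomplete binary or noisy data is studied in \citet{davenport} for low-rank matrices, and in \citet{soni} and \citet{sambasivan} for sparse factor models.
Those papers give error rates up to constant or logarithmic factors and do not locate a threshold for fitting noise.
Capacity results exist for sparse patterns \citep{baldi}, for a perceptron with variable selection by the replica method \citep{xok}, and for linear associative memories \citep{barnfield}.
In those models the inputs are given, whereas in SPARFA they are the fitted rows of $\bW$.
Storing data in the support of a sparse vector is the idea behind sparse regression codes \citep{sparc}, whose dictionary is drawn independently of the data.

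Our proofs borrow several tools.
The optimality of uniform supports follows from the log-concavity theorem of \citet{aov}; see \citet{kovacevic} for this principle in transitive matroids.
The upper bound in Theorem~\ref{thm:single} uses interpolation in the manner of \citet{franzleone}.
The lower bound builds on \citet{ps} for $s\geq3$ and on the giant-tree picture of random forests \citep{lp} for $s=2$.
Its decorrelation step is inspired by pinning \citep{montanari}.
Appendix~\ref{app:fit} uses planting \citep{aco}, density-restoring partitions \citep{gpw}, Han's inequality \citep{han}, and the concentration argument of \citet{frieze}.

\section{Conclusions}\label{sec:concl}

We have shown that SPARFA fits a random gradebook exactly when the information in its graph reaches $R_s(\alpha)$ per response.
Signed loadings, real weights, and question difficulties leave this threshold unchanged.

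The theorem has limits.
Part (b) gives a vanishing fraction of errors, which need not be zero errors.
It assumes (S3), and it provides no efficient algorithm.
We have not treated $s=1$ or the effect of norm penalties.

The result also applies outside education.
Reading the rows of $\bC$ as atoms and the rows of $\bW$ as sparse codes, it gives the capacity of 1-bit dictionary learning with missing measurements.

\appendix

\section{Proofs of Theorem~\ref{thm:signs} and Theorem~\ref{thm:main}(a)}\label{app:count}

\subsection{Proof of Theorem~\ref{thm:signs}}

We use the multihomogeneous B\'ezout theorem \citep{morgan}.
It states that $q+r$ polynomial equations in two groups of $q$ and $r$ variables, with bidegrees at most $(d_k,d'_k)$, have at most as many isolated complex solutions as the coefficient of $X^qY^r$ in $\prod_k(d_kX+d'_kY)$.

Write $\bz=(\bx,\bc)$.
For $E\subseteq[M]$, consider the map from $\R^{q+p}\times\R^E$ to itself given by
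\[
\Psi_E(\bz,\zeta)=\Bigl(\bz-\sum_{e\in E}\zeta_e\nabla f_e(\bz),\ (f_e(\bz))_{e\in E}\Bigr).
\]
By Sard's theorem, almost every $(\bz_0,\delta)\in\R^{q+p}\times\R^M$ has the following properties for all $E$:
\begin{itemize}
\item $\delta_E$ is a regular value of $(f_e)_{e\in E}$, and $(\bz_0,\delta_E)$ is a regular value of $\Psi_E$;
\item no solution of $\Psi_E(\bz,\zeta)=(\bz_0,\delta_E)$ has a coordinate $\zeta_e$ equal to zero.
\end{itemize}
Fix such a pair, with $\delta$ so small that every strict sign vector of $f$ is also one of $f-\delta$.

Let $y$ be such a sign vector.
Let $\bz$ be a point nearest to $\bz_0$ in the closed set $\{y_e(f_e-\delta_e)\geq0\ \forall e\}$, and let $E$ be the set of active constraints at $\bz$.
The active gradients are linearly independent.
The optimality conditions therefore give $\zeta$ with $\Psi_E(\bz,\zeta)=(\bz_0,\delta_E)$ and $y_e\zeta_e>0$ on $E$.
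The triple $(E,\bz,\zeta)$ determines $y$, through the signs of $\zeta_e$ on $E$ and of $f_e(\bz)-\delta_e$ elsewhere.

The $\bc$-parts of the active gradients have rank at least $|E|-q$.
So $E$ consists of a member of $\mathcal I$ and at most $q$ further indices.
For fixed $E$, all real solutions are non-singular, and hence isolated among the complex ones.
In the groups $\bx$ and $(\bc,\zeta)$, the $q$ equations for the $\bx$-coordinates have bidegree at most $(1,2)$, and the other $p+|E|$ equations have bidegree at most $(1,1)$.
There are thus at most $2^q\binom{p+|E|+q}{q}$ solutions. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{lem}[Uniform supports are optimal]\label{lem:uniform}
If $t$ sets are drawn independently from any law $\sigma$ on the $s$-subsets of $[K]$, they are matchable with probability at most $p_t$.
\end{lem}

\begin{proof}
We may assume $t\leq K$.
Take $L\geq K$ copies of every $s$-subset.
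The matchable collections of $t$ copies are the bases of a truncated transversal matroid.
The basis generating polynomial $g_L$ of a matroid is log-concave on the non-negative orthant \citep[Theorem~4.2]{aov}.
Give each copy of a set $A$ the weight $\sigma(A)/L$.
As $L\to\infty$, the value of $t!\,g_L$ tends to the probability in question, which is therefore log-concave in $\sigma$.
It is also invariant under permutations of $[K]$, and the average of $\sigma$ over these permutations is uniform.
\end{proof}

Fix for each question an $s$-set containing its support.
There are at most $K^{sQ}=e^{(\beta+o(1))M}$ choices.
Let $I_j$ be the number of matchable sublists of the $m$ sets seen by learner $j$.
Apply Theorem~\ref{thm:signs} with $p=KN=O(M)$ and $q=Q(s+1)=o(M)$.
Since $|\mathcal I|\leq\prod_jI_j$, there are at most $e^{o(M)}\prod_jI_j$ strict sign vectors.

A small change in $\bmu$ removes zero scores without creating errors.
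Each strict sign vector is within Hamming distance $\varepsilon M$ of at most $e^{MH(\varepsilon)}$ grade vectors.
The $I_j$ are independent of each other and of the grades, and $\E I_j\leq\sum_t\binom mtp_t$ by Lemma~\ref{lem:uniform}.
Theorem~\ref{thm:single} now gives
\[
\Prob(\err_\R\leq\varepsilon)\leq\exp\bigl\{M(\beta+H(\varepsilon)-R_s(\alpha)+o(1))\bigr\},
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

\subsection{Prerequisites}

Fix $v\in[0,1)$ and drop it from the notation.
In addition to \eqref{eq:functions}, define
\[
\lambda=\frac{\kappa}{s(1-\phi)\phi^{s-2}},\qquad B=s\lambda\phi^{s-1}=\frac{\kappa\phi}{1-\phi},\qquad\rho=(1-\kappa)\phi,\qquad\tau=\lambda(1-u),
\]
with $\phi^0=1$.
Note that $\lambda(0)=c_s$.
Substituting $\kappa(e^\xi-1)=\xi=s(1-\kappa)$ verifies the identities
\begin{equation}\label{eq:ids}
B(1-v)=\phi(\xi+\kappa)=\xi+\kappa v,\qquad\lambda(\phi^s-u)=\rho,\qquad G'=\lambda u'.
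\end{equation}
For $s\geq3$ we have $e^{s-1}-1>s(s-1)$, so $\xi>s-1$.
Consequently,
\begin{equation}\label{eq:sub}
(s-1)\kappa\leq\frac{(s-1)^2}{e^{s-1}-1}<\frac23<1-(s-2)e^{1-s}\leq\phi^{s-2}\qquad(s\geq3).
\end{equation}

\subsection{The Upper Bound}

\begin{lem}[Matchability]\label{lem:upper}
We have $\sum_t(\lambda K)^tp_t/t!\leq e^{K(G+\tau)+O(1)}$.
\end{lem}

\begin{proof}
For $\theta\in[0,1]$, take a Poisson$(\theta\lambda K)$ number of uniform $s$-sets and a Poisson$((1-\theta)BK)$ number of uniform singletons.
Represent each set by a generic vector with that support.
Let $d$ be the number of vectors minus their rank, so that $d=0$ exactly when the sets are matchable.
Let $f$ be the fraction of $k\in[K]$ for which $\be_k$ lies in their span.
A new set increases $d$ by one if all its elements are of this kind, and otherwise leaves $d$ unchanged.
Hence, for $\omega\in(0,1]$,
\[
\frac{\mathrm d}{\mathrm d\theta}\E\,\omega^d=-(1-\omega)K\,\E\bigl[\omega^d\bigl(\lambda f^s-Bf+O(1/K)\bigr)\bigr].
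\]
By convexity, $\lambda f^s-Bf\geq-(s-1)\lambda\phi^s$.
At $\theta=0$, $d$ is a sum of $K$ independent copies of $(\mathrm{Poisson}(B)-1)_+$.
Integrating, we find that at $\theta=1$,
\[
\frac1K\ln\Prob(d=0)\leq\ln\Bigl(1+\frac{e^{B\omega}-1}\omega\Bigr)-B+(1-\omega)(s-1)\lambda\phi^s+O(1/K),
\]
uniformly in $\omega$.
For $s\geq3$ take $\omega=1-v/\phi$, so that $B\omega=\xi$.
For $s=2$ let $\omega\downarrow0$.
In both cases the logarithm equals $\ln(1+B/\kappa)=\xi-\ln(1-v)$, and the third term equals $(s-1)\lambda u=Bv-\lambda u$.
By \eqref{eq:ids}, the right-hand side is $G-\lambda u+O(1/K)$.
Finally, $\Prob(d=0)=e^{-\lambda K}\sum_t(\lambda K)^tp_t/t!$.
\end{proof}

\subsection{The Lower Bound}

We call $\bw(b)$, or the tuple $b$ itself, a \emph{row}.
Let $\tilde p_t$ be the probability that $t$ independent uniform rows are linearly independent over $\R$.
A \emph{cycle} is a cycle in the incidence multigraph of rows and concepts.
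In particular, a repeated entry is a cycle with one row.
We write $o_\eta(1)$ for a quantity that vanishes when first $K\to\infty$ and then $\eta\downarrow0$.

We use Lemma~7 and Theorem~2 of \citet{ps} in the following form.
Let $s\geq3$, let $k\to\infty$, and let $t'/k$ converge to a point of $(2/s,1)$.
The number of lists of $t'$ injective tuples in $[k]^s$ that use every element at least twice is
\begin{equation}\label{eq:ps}
(st')!\,(e^z-1-z)^k\,z^{-st'}e^{o(k)},\qquad\text{where}\quad\frac{z(e^z-1)}{e^z-1-z}=\frac{st'}k.
\end{equation}
A uniform such list, with uniform right-hand sides, gives a system that is w.h.p.\ solvable over $\mathbb F_2$.
Its rows are therefore w.h.p.\ independent over $\mathbb F_2$, and so over $\R$.
As $t'/k\to1$, we have $z\to\xi$.

\begin{lem}[Independent rows]\label{lem:lower}
For small $\eta>0$, there is $t=(\tau+o_\eta(1))K$ such that $(\lambda K)^t\tilde p_t/t!\geq e^{K(G+\tau-o_\eta(1))}$.
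\end{lem}

\begin{proof}
First let $s\geq3$.
Split the concepts into $\rho K$ \emph{core}, $\kappa\phi K$ \emph{middle}, and $(1-\phi)K$ \emph{outer} concepts; rounding is immaterial.
Call the core and middle concepts \emph{inner}.
Put
\[
\nu=\lambda\bigl(1-\phi^s-s\phi^{s-1}(1-\phi)\bigr)=\lambda(1-\phi^s)-\kappa\phi,
\]
so that $\phi+\nu=\tau$ by \eqref{eq:ids}.
We count lists made of the following rows, in any order.
\begin{enumerate}
\item There are $(1-\eta)\rho K$ independent rows on the core, of the kind counted in \eqref{eq:ps}.
\item Each middle concept $k$ has one row, consisting of $k$ and $s-1$ further inner entries. The digraph with arcs from each $k$ to these further entries is acyclic.
\item There are $(1-\eta)\nu K$ rows with at least two outer entries. Their restrictions to the outer concepts have no cycle.
\end{enumerate}

\emph{Independence and multiplicity.}
Repeatedly remove a row containing a concept that occurs exactly once in the remaining list.
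This removes all rows of types 3 and 2 and none of type 1.
So the list is independent, and it determines the core.
The inner set is the smallest superset of the core such that no row has exactly one entry outside it.
Acyclicity then determines which row belongs to each middle concept.
Thus no list is counted twice.

\emph{Cost of acyclicity.}
Choose the rows of types 2 and 3 uniformly, ignoring the acyclicity conditions.
The expected numbers of rows on forbidden cycles are bounded by geometric series.
Up to $o(1)$, their ratios are $(s-1)\kappa$ and
\[
\gamma=(1-\eta)\lambda s(s-1)(1-\phi)=(1-\eta)(s-1)\kappa\phi^{2-s},
\]
both of which are below one by \eqref{eq:sub}.
The mean degree of an outer concept is at most $\gamma+o(1)$, so w.h.p.\ linearly many outer concepts are unused.
With probability at least $1/2$, we can therefore remove all forbidden cycles by changing $O(1)$ rows: redirect rows of type 2 into the core, and move rows of type 3 onto unused outer concepts.
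This repair map has fibers of polynomial size.
Hence acyclicity costs only a factor $K^{-O(1)}$.

\emph{The count.}
By Stirling's formula and \eqref{eq:ps}, the contributions to $K^{-1}\ln((\lambda K)^t\tilde p_t/t!)$ are, up to $o_\eta(1)$,
\begin{align*}
\text{partition:}\quad&-\rho\ln\rho-\kappa\phi\ln(\kappa\phi)-(1-\phi)\ln(1-\phi),\\
\text{type 1:}\quad&\rho\bigl[\ln(\lambda\rho^{s-1})+1-s+s\ln(s/\xi)+\ln(e^\xi-1-\xi)\bigr]=\rho\Bigl[\ln\frac\rho{1-\phi}+1-s\Bigr],\\
\text{type 2:}\quad&\kappa\phi\ln B=\kappa\phi\ln\frac{\kappa\phi}{1-\phi},\\
\text{type 3:}\quad&\nu.
\end{align*}
In the second line we used $\rho=\phi\xi/s$ and $e^\xi-1-\xi=\xi(1-\kappa)/\kappa$.
The sum is $-\ln(1-\phi)-(s-1)\rho+\nu$.
This equals $G+\tau$, because $(s-1)\rho+\phi=\phi(\xi+\kappa)=\xi+\kappa v$.

For $s=2$ we have $\rho=0$.
Replace the rows of types 1 and 2 by the edges of a spanning tree on the $\phi K$ inner concepts.
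By Cayley's formula, the tree contributes $\phi\ln(2\lambda\phi)=\phi\ln B$.
Type 3 is treated as before, with $\gamma=1-\eta$.
The resulting forest has independent rows.
The inner set, if non-empty, is one of its components, so each list is counted at most $K$ times.
The sum is unchanged.
\end{proof}

\subsection{Balancing the Grades}

\begin{lem}[Balanced sign vectors]\label{lem:balance}
If $t\leq m$ and $\tilde p_t\geq e^{-O(K)}$, then $Z\geq2^{-m}\binom mt\tilde p_t\,e^{-o(K)}$.
\end{lem}

\begin{proof}
Fix $\varepsilon\in(0,1/12)$ and an integer $L$ with $(1-\varepsilon)^L\leq\varepsilon/4$.
Draw $m$ independent uniform rows $\bw_1,\dots,\bw_m$, and fix $E\subseteq[m]$ of size $t$.
We turn independent sets $E$ into nearly balanced sign vectors by a map with small fibers.

\emph{Step 1: bounded degrees and no short cycles.}
Call $E$ \emph{tame} if deleting at most $\varepsilon m$ of its rows leaves all degrees at most $\ln K$ and no cycle with at most $L$ rows.
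At most $sm/\ln K$ concepts have larger degree.
The probability that some set of this size meets $\varepsilon m/2$ rows is at most $2^{K+m}(s^2m/(K\ln K))^{\varepsilon m/2}$.
The expected number of cycles with at most $L$ rows is $O(1)$.
So the probability of $k=\lceil\varepsilon m/(2L)\rceil$ row-disjoint such cycles is at most $O(1)^k/k!$.
If neither event occurs, deleting the rows at high-degree concepts and the rows of a maximal disjoint family of short cycles shows that $E$ is tame.
Both bounds are superexponentially small in $K$.
Hence $E$ is independent and tame with probability at least $\tilde p_t/2$.
Condition on such rows for $E$, and make these deletions.

\emph{Step 2: further deletions.}
For the current set of rows, let $(\bd_i)$ be the dual basis of their span, and let $\bP$ be the orthogonal projector onto the complement of that span.
Deleting row $i$ has three effects.
It multiplies the Gram determinant by $\|\bd_i\|^2$.
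It replaces each other $\bd_l$ by its component orthogonal to $\bd_i$.
It adds $\bd_i\bd_i^T/\|\bd_i\|^2$ to $\bP$.
We make three rounds of deletions.

(i) Delete rows with $\|\bd_i\|^2>K^{1/8}$, one at a time, until none remains.
The Gram determinant is an integer between $1$ and $s^m$, so this takes $o(m)$ deletions.

(ii) Suppose that $P_{kk}<K^{-1/4}$, so that $\|\bP\be_k\|<K^{-1/8}$.
Write $\be_k-\bP\be_k=\sum_l\zeta_l\bw_l$, where $\zeta_l=\bd_l^T\be_k$.
Coordinate $k$ shows that some row through $k$ has $|\zeta_l|\geq(2\ln K)^{-1}$.
At a second concept of that row, the coefficients sum to at most $K^{-1/8}$ in absolute value.
So another row through that concept has a coefficient of size at least $(2\ln K)^{-2}$.
Since there are no short cycles, we can continue until we have $L$ distinct rows with $|\zeta_l|\geq(2\ln K)^{-L}$.
Deleting any of them makes $P_{kk}\geq\zeta_l^2/\|\bd_l\|^2\geq K^{-1/4}$.

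Now delete each row independently with probability $\varepsilon$.
By Markov's inequality, some outcome deletes at most $2\varepsilon m$ rows and achieves
\begin{equation}\label{eq:unfrozen}
P_{kk}\geq K^{-1/4}\quad\text{for all but at most $\varepsilon K$ concepts $k$.}
\end{equation}

(iii) While some $i$ has $\sum_{l\neq i}\cos^2(\bd_i,\bd_l)>\sqrt K$, delete it.
Each such deletion lowers $\sum_l\ln(s\|\bd_l\|^2)$ by at least $\sqrt K$.
The terms of this sum are non-negative, and by (i) it starts at $O(K\ln K)$.
So this takes $o(m)$ deletions, and \eqref{eq:unfrozen} is preserved.

Call the remaining set $E'$.
It depends only on the rows in $E$, and $|E\setminus E'|\leq4\varepsilon m$.

\emph{Step 3: a balanced sign vector.}
Let $U=E'\cup\{i\notin E:\|\bP\bw_i\|^2\geq K^{-1/4}/2\}$.
The rows outside $E$ are still independent and uniform.
For independent uniform $k,k'$ we have $\E P_{kk'}^2\leq1/K$.
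Together with \eqref{eq:unfrozen}, this shows that each $i\notin E$ misses $U$ with probability at most $\varepsilon+o(1)$.
So w.h.p.\ $m-|U|\leq6\varepsilon m$.

Draw a standard Gaussian vector $\bx\in\R^K$ and put
\[
y_i=-\operatorname{sign}(\bd_i^T\bx)\quad(i\in E'),\qquad y_i=\operatorname{sign}(\bw_i^T\bP\bx)\quad(i\in U\setminus E').
\]
The correlation of two such signs is at most the cosine of the corresponding vectors, in absolute value.
Within $E'$, these cosines sum to $O(K^{7/4})$ by (iii) and the Cauchy--Schwarz inequality.
Between $E'$ and $U\setminus E'$, they vanish.
Within $U\setminus E'$, their expected sum is $O(K^{7/4})$, because $\E|\bw_i^T\bP\bw_l|\leq s^2K^{-1/2}$ for distinct $i,l\notin E$.
Hence w.h.p.\ $|\sum_{i\in U}y_i|\leq\varepsilon m$.
Say that $E$ \emph{succeeds} if it is independent and tame and both of these high-probability events occur.
This has probability at least $\tilde p_t/4$.

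\emph{Step 4: decoding.}
For small $\eta>0$, the vector $\bP\bx+\eta\sum_{i\in E'}y_i\bd_i$ strictly realizes the signs $y_U$.
A generic perturbation extends them to a consistent $y\in\{-1,1\}^m$ with $|\sum_iy_i|\leq7\varepsilon m$.
Moreover,
\[
\bP\bx-\bx=\sum_{i\in E'}|\bd_i^T\bx|\,y_i\bw_i.
\]
So $\bP\bx$ is the projection of $\bx$ onto the cone $\{\bc:y_i\bw_i^T\bc\geq0\ \forall i\in U\}$, and almost surely its active set is exactly $E'$.
Given the rows and $\bx$, we can therefore recover $E$ from $y$, $U$, and $E\setminus E'$.
At most $e^{2mH(6\varepsilon)}$ successful sets lead to the same $y$, and thus
\[
Z\geq2^{-m}\binom mt\frac{\tilde p_t}4\,e^{-7\varepsilon m-2mH(6\varepsilon)}.
\]
Since $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Completing the Proof}

The second inequality of the theorem is immediate.
The third follows from Theorem~\ref{thm:signs} with $q=0$ and Lemma~\ref{lem:uniform}, after each support is enlarged to an $s$-set by a fixed rule.

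For the outer inequalities, suppose first that $\alpha=\lambda(2-u)=\tau+\lambda$ for some $v$.
Since $(\lambda K)^{m-t}/(m-t)!\leq e^{\lambda K}$, Lemma~\ref{lem:upper} gives
\[
\sum_t\binom mtp_t\leq\frac{m!}{(\lambda K)^m}\,e^{K(\lambda+G+\tau)+O(1)}=e^{K(\alpha\ln(2-u)+G)+o(K)}.
\]
For the $t$ of Lemma~\ref{lem:lower}, we have $m-t=(\lambda+o_\eta(1))K$.
Hence $\binom mt\tilde p_t$ attains the same exponent up to $o_\eta(1)$.
With Lemma~\ref{lem:balance}, both outer inequalities hold with $R_s(\alpha)$ replaced by the objective of \eqref{eq:R} at $v$.

Suppose next that $\alpha<2\lambda(0)$.
The quantity $\tilde p_t$ decreases in $t$, so Lemma~\ref{lem:lower} at $v=0$ gives $\tilde p_{\lfloor m/2\rfloor}=e^{-o(K)}$.
By Lemma~\ref{lem:balance} and $p_t\leq1$, both outer inequalities hold with exponent zero.

It remains to see that these cases cover a maximizer of \eqref{eq:R}.
The objective vanishes at $v=0$ and tends to $-\infty$ as $v\to1$.
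By \eqref{eq:ids}, its derivative is $u'\,(1/(2-u)-\lambda/\alpha)$, and $u'>0$ on $(0,1)$.
An interior maximizer thus satisfies $\alpha=\lambda(2-u)$, while a maximizer at $v=0$ forces $\alpha\leq2\lambda(0)$.
This proves the theorem.
It also shows that $R_s(\alpha)=0$ exactly when $\alpha\leq2c_s$. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:fit}

\subsection{The Planted Model}

We may assume that $K^s$ divides $Q$.
Indeed, by (S3) we can discard $o(Q)$ questions and resample the responses to them, of which there are $o(M)$ in expectation.

An \emph{assignment} $a=(a_1,\dots,a_Q)$ gives each question a tuple in $[K]^s$ and uses every tuple equally often.
Put $S=Qs\ln K$ and $D=-\ln Z$.
There are between $e^{S-Q}$ and $e^S$ assignments, and
\begin{equation}\label{eq:scales}
S=(\beta+o(1))M,\qquad ND=(R_s(\alpha)+o(1))M,\qquad Q=o(M).
\end{equation}
Under $a$, learner $j$ has the record $x^j(a)=((a_{i_{jt}},y_{jt}))_{t\leq m}$, whose law is $\pi^m$.
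Let
\[
L_a=\prod_{j=1}^N\frac{F(x^j(a))}Z\leq e^{ND},
\]
and let $\Prob_a$ be the law with density $L_a$ with respect to $\Prob$.
Under $\Prob_a$ the learners are independent, and their records have law $\pi_F=F\pi^m/Z$.
Jensen's inequality and Theorem~\ref{thm:single} give
\begin{equation}\label{eq:balanced}
\E_{\pi_F}\Bigl|\sum_ty_t\Bigr|\leq\ln\frac{\pi^m(\text{consistent})}Z=o(m).
\end{equation}

Fix $\delta\in(0,1)$.
Call $a$ a \emph{solution} if $L_a\geq e^{ND-\delta M}$, and let $X$ be the number of solutions.
A solution makes all records consistent.
By \eqref{eq:balanced}, $a$ is a solution w.h.p.\ under $\Prob_a$.

\subsection{Information in a Single Response}

Given the first $t-1$ entries of a record, define
\[
h_t(b,y)=\frac{\E_{\pi^m}[F\mid x_1,\dots,x_{t-1},\,x_t=(b,y)]}{\E_{\pi^m}[F\mid x_1,\dots,x_{t-1}]},
\]
with $h_t\equiv1$ if the denominator vanishes.
Then $h_t$ is a density with respect to $\pi$, and $\prod_th_t(x_t)=F(x)/Z$.
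For $T\subseteq[s]$, let $h_t^T(b,y)$ be the average of $h_t$ over the coordinates of $b$ outside $T$.

\begin{lem}[Partial information]\label{lem:han}
We have $h_t\leq15$. Moreover, for every $T\subseteq[s]$,
\[
\sum_{t=1}^m\E_{\pi_F}\ln\bigl(\delta+h_t^T(x_t)\bigr)\leq\frac{|T|}sD+\delta m+o(m).
\]
\end{lem}

\begin{proof}
Let $F^-$ be the function \eqref{eq:F} evaluated on the record without entry $t$.
Then $F\leq eF^-$.
A consistent record stays consistent for at least one of the two grades on a new row.
So the average of $F$ over $x_t$ is at least $F^-/(2e)$, and $h_t\leq2e^2<15$.

Condition on the past, and put $\psi_t(|T|)=\E_\pi[h_t^T\ln h_t^T]$.
This depends only on $|T|$, since $h_t$ is symmetric in the coordinates of $b$.
It equals $|T|\ln K+\ln2$ minus the entropy of $(b_T,y)$ under $h_t\pi$.
By submodularity of entropy, $\psi_t$ is convex.
It is also non-negative, so
\[
\E_\pi\bigl[h_t\ln(\delta+h_t^T)\bigr]\leq\delta+\psi_t(|T|)\leq\delta+\psi_t(0)+\frac{|T|}s\psi_t(s).
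\]
By the chain rule, $\sum_t\E\psi_t(s)=\E_{\pi_F}\ln(F/Z)\leq D$.
Relative entropy is at most the $\chi^2$ divergence, so $\psi_t(0)\leq(\E_{\pi_F}[y_t\mid\text{past}])^2$.
By exchangeability, $y_t$ may be replaced here by the average of $y_t,\dots,y_m$.
Hence
\[
\E\psi_t(0)\leq\frac1{m-t+1}+\bigl(\E_{\pi_F}y_1y_2\bigr)_+\leq\frac1{m-t+1}+\E_{\pi_F}\Bigl(\frac1m\sum_ly_l\Bigr)^2.
\]
By \eqref{eq:balanced}, the sum of these terms over $t$ is $o(m)$.
\end{proof}

\subsection{The Overlap of Two Assignments}

Fix $a$ and a constant $\theta\in(0,1)$, and put $J=\lceil\theta^{-s}\ln(1/\theta)\rceil$.
Given an assignment $a'$, we split each level set $V=\{i:a'_i=b\}$ into \emph{cells}, breaking ties by a fixed rule.
Let $V'$ be the part of $V$ not yet used.
Choose an inclusion-maximal $T\subseteq[s]$ for which some $z\in[K]^T$ satisfies
\[
|\{i\in V':(a_i)_T=z\}|\geq\theta^{|T|}|V'|,
\]
and remove this set as a \emph{regular} cell with label $(T,z)$.
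Repeat until $J$ cells have been removed or nothing is left.
At most $\theta|V|$ questions remain, and they form one further cell with $T=\emptyset$.
By maximality, on a regular cell each coordinate of $a_i$ outside $T$ takes any given value with frequency below $\theta$.

Let $T_i$ be the set in the label of the cell containing $i$.
The \emph{overlap} is $r(a')=\sum_i|T_i|/(sQ)$.

\begin{lem}[Counting by overlap]\label{lem:kraft}
We have $\sum_{a'}e^{-(1-r(a'))S}\leq e^{o(M)}$.
\end{lem}

\begin{proof}
Reserve $J+1$ slots for the cells of each level set, giving unused slots the empty label.
The number of ways to label all slots is at most $(K+1)^{s(J+1)K^s}$, which is $e^{o(M)}$ by (S3).
Fix the labels.
Then $a'$ is determined by the slot of each question $i$, and that slot must satisfy $(a_i)_T=z$.
Let $\omega_i$ be the sum of $K^{|T|-s}$ over the slots available to $i$.
A slot is available to a fraction $K^{-|T|}$ of the questions, so the $\omega_i$ have average $J+1$.
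The assignments with these labels contribute at most $\prod_i\omega_i\leq(J+1)^Q=e^{o(M)}$.
\end{proof}

Reveal the $M$ responses learner by learner.
Let $h_{jt}$ and $h'_{jt}$ denote $h_t$ computed from the past of learner $j$ under $a$ and $a'$, respectively.
Under $\Prob_a$, the next response is $(i,y)$ with conditional probability $h_{jt}(a_i,y)/(2Q)$.
Let $\bar h_{jt}(i,y)$ be the average of $h_{jt}(a_l,y)$ over the questions $l$ in the cell of $i$, and put
\[
\Gamma_{a'}=\prod_{j,t}\bar h_{jt}(i_{jt},y_{jt}).
\]
This product is positive $\Prob_a$-almost surely.
Since $a'$ is constant on cells, summing cell by cell gives
\[
\frac1{2Q}\sum_{i,y}h_{jt}(a_i,y)\,\frac{h'_{jt}(a'_i,y)}{\bar h_{jt}(i,y)}\leq\frac1{2Q}\sum_{i,y}h'_{jt}(a'_i,y)=1,
\]
where terms with $\bar h_{jt}=0$ are omitted.
Iterating over the responses, we obtain
\begin{equation}\label{eq:martingale}
\E_a[L_{a'}/\Gamma_{a'}]\leq1.
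\end{equation}

\begin{lem}[Gain from overlap]\label{lem:gain}
For a sufficiently small constant $\theta$, w.h.p.\ under $\Prob_a$, all assignments $a'$ satisfy
\[
\ln\Gamma_{a'}\leq r(a')ND+3\delta M.
\]
\end{lem}

\begin{proof}
Put $g_{jt}^T=\ln(\delta+h_{jt}^T(a_{i_{jt}},y_{jt}))$, so that $|g^T_{jt}|\leq g_0=\ln(16/\delta)$.

\emph{Step 1: the exactly known coordinates.}
Let $A_i^T$ be the sum of $g_{jt}^T$ over the responses to question $i$.
The number of times that one learner answers $i$ is dominated by a Binomial$(m,15/Q)$ variable, and $m/Q\to0$.
By independence of the learners, $A_i^T$ has variance $O(n)$.
Therefore
\[
\E_a\sum_{i,T}|A_i^T-\E_aA_i^T|=O(Q\sqrt n)=o(M).
\]
The law $\pi_F$ is invariant under relabeling the concepts.
So $\E_aA_i^T$ is the same for all $i$ whose tuple $a_i$ is injective.
There are $O(Q/K)$ other questions, each with $|\E_aA_i^T|=O(n)$.
The common value is thus $(N/Q)\sum_t\E_ag_{1t}^T+O(n/K)$.
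By Lemma~\ref{lem:han}, w.h.p.\ and simultaneously for all choices of the sets $T_i$,
\begin{equation}\label{eq:known}
\sum_iA_i^{T_i}\leq\frac{ND}{sQ}\sum_i|T_i|+\delta M+o(M).
\end{equation}

\emph{Step 2: the other coordinates average out.}
Define
\[
\Sigma_y(b,b')=\frac1M\sum_{j,t}h_{jt}(b,y)\,h_{jt}(b',y).
\]
Each entry is an average of $N$ independent variables in $[0,225]$, and $N=Qn/m\geq K$ for large $K$.
By Hoeffding's inequality, w.h.p.\ all $2K^{2s}$ entries are within $K^{-1/4}$ of their means.
Call this event $\mathcal G$; it does not depend on $a'$.
By symmetry, the mean of $\Sigma_y(b,b')$ depends on $(b,b')$ only through the pattern of equalities among their $2s$ entries.

Consider a regular cell with label $(T,z)$.
Let $\sigma$ be the empirical law of $a_i$ on the cell, and let $\chi$ be the mass that it gives to non-injective tuples.
Let $\sigma_0$ be uniform on the tuples that extend $z$.
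Draw $b$ and $b'$ independently, each from $\sigma$ or $\sigma_0$.
Except with probability $s^2\theta+2\chi+O(1/K)$, both are injective and they share only the entries of $z$.
This is a single equality pattern, so its contribution cancels in $\sigma-\sigma_0$.
On $\mathcal G$, for every $i$ in the cell and both $y$, we conclude that
\begin{align*}
\frac1M\sum_{j,t}\bigl(\bar h_{jt}(i,y)-h_{jt}^T(a_i,y)\bigr)^2
&=\iint\Sigma_y\ \mathrm d(\sigma-\sigma_0)\,\mathrm d(\sigma-\sigma_0)\\
&\leq900(s^2\theta+2\chi)+o(1),
\end{align*}
uniformly over cells and over $a'$.
Weighted by cell size, the average of $\chi$ is $O(1/K)$.

Call a response $(i,y)$ at time $(j,t)$ \emph{bad} if $\bar h_{jt}(i,y)>\delta+h_{jt}^{T_i}(a_i,y)$.
Let $Y$ be the number of bad responses, and let $Y^*$ be the sum over $(j,t)$ of the conditional probabilities of a bad response.
Each pair $(i,y)$ has conditional probability at most $15/(2Q)$, and at most $\theta Q$ questions lie outside regular cells.
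By the last display and Chebyshev's inequality, on $\mathcal G$ we have $Y^*\leq C_s\theta\delta^{-2}M$ for all $a'$, where $C_s$ depends only on $s$.

\emph{Step 3: a union bound.}
For any $\Lambda>0$, successive conditioning gives $\E_a\exp\{\Lambda Y-(e^\Lambda-1)Y^*\}\leq1$.
Choose $\Lambda=(\beta+2)g_0/\delta$, and then choose $\theta$ so that $e^\Lambda C_s\theta\delta^{-2}\leq1$.
For each $a'$,
\[
\Prob_a(\mathcal G\text{ and }Y\geq\delta M/g_0)\leq e^{-(\beta+1)M}.
\]
There are at most $e^{(\beta+o(1))M}$ assignments, so w.h.p.\ $Y<\delta M/g_0$ for all of them.
A response that is not bad has $\ln\bar h_{jt}\leq g_{jt}^{T_i}$, and a bad one has $\ln\bar h_{jt}\leq g_{jt}^{T_i}+g_0$.
Summing and using \eqref{eq:known} proves the lemma.
\end{proof}

\subsection{Completing the Proof}

By Lemma~\ref{lem:kraft}, \eqref{eq:martingale}, and Markov's inequality, w.h.p.\ under $\Prob_a$,
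\[
\sum_{a'}e^{-(1-r(a'))S}\,\frac{L_{a'}}{\Gamma_{a'}}\leq e^{\delta M}.
\]
By Lemma~\ref{lem:gain}, w.h.p.\ every solution $a'$ contributes at least
\[
e^{-(1-r(a'))(S-ND)-4\delta M}\geq e^{-(S-ND)_+-4\delta M}
\]
to this sum.
Hence, w.h.p.\ under $\Prob_a$ and uniformly in $a$, the assignment $a$ is a solution and $X\leq e^{(S-ND)_++5\delta M}$.

We now return to the original law.
Since $L_a\leq e^{ND}$,
\begin{align*}
\Prob(X>0)&=\sum_a\E\Bigl[\frac{\mathbf1\{a\text{ is a solution}\}}X\Bigr]
\geq e^{-ND}\sum_a\E_a\Bigl[\frac{\mathbf1\{a\text{ is a solution}\}}X\Bigr]\\
&\geq\tfrac12\,e^{S-Q-ND-(S-ND)_+-5\delta M}\geq e^{-6\delta M}.
\end{align*}
The last step uses \eqref{eq:scales} and $\beta\geq R_s(\alpha)$.

Let $\Delta$ be the smallest number of misfitted responses over all assignments and all $\bC$, with $\bw_i=\bw(a_i)$ and $\bmu=\mathbf0$.
Changing one of the $M$ independent responses changes $\Delta$ by at most one.
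The bounded differences inequality gives
\[
e^{-6\delta M}\leq\Prob(\Delta=0)\leq e^{-2(\E\Delta)^2/M},
\]
so $\E\Delta\leq\sqrt{3\delta}\,M$ for large $K$.
Since $\delta$ was arbitrary, $\E\Delta=o(M)$.

Finally, only the $O(Q/K)$ non-injective tuples give rows that are not $0/1$-valued.
Replace these rows by zero.
If $n_i$ is the number of responses to question $i$, this adds at most $O(M/K)+\sum_i|n_i-n|$ errors.
The expectation of this bound is $O(M/K+Q\sqrt n)=o(M)$.
Therefore $\E\,\err_{01}\to0$. \qed

\end{document}
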